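# SMOOTHING NEWTON METHODS FOR DIRICHLET PROBLEMS WITH NOWHERE DIFFERENTIABLE NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence of Newton-type methods for $-\Delta u=P(u)$ is usually derived from semismoothness of the scalar function $P$. We show that much less is needed. On a smooth bounded domain in $R^d$, $d\ge2$, let $P$ be a bounded Borel function. Under a condition on $P$ and the critical set of a solution $u$, the associated integral operator is Fréchet differentiable at $u$ in $W^{1,p}$, $p>d$. If the derivative is injective, the smoothing Newton method with parameter comparable to the residual converges locally and Q-superlinearly. The condition holds for every such $P$ if $u$ has no critical points, and for every Lipschitz $P$ if $u$ is nonconstant. If $P$ is $s$-Hölder and the critical points of $u$ are nondegenerate, each order below $1+s$ is obtained for suitable $p$. Planar examples show that the one-step order cannot exceed $1+s$ in general, and that a parameter of smaller order than the residual can make the method break down.

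**Key words.** smoothing Newton method, slant differentiability, superlinear convergence, non-Lipschitz nonlinearity, semilinear elliptic equation

**AMS subject classifications.** 65J15, 35J61, 47H30

## 1. Introduction.

We study the Dirichlet problem

$$-\Delta u=P(u)\ \text{ in }\Omega,\qquad u=\phi\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\Omega\subset R^d$, $d\ge2$, is a smooth bounded connected domain, $\phi$ is smooth, and $P:R\to R$ is a bounded Borel function. For local results, a locally bounded $P$ can be truncated. If $G$ is the Green operator and $\Phi$ is the harmonic extension of $\phi$, then (1.1) becomes

$$F(u):=u-\Phi-GP(u)=0.$$

Let $P_\epsilon$ be the mollification of $P$ at scale $\epsilon$, and put $J(v,\epsilon)h=h-G(P_\epsilon'(v)h)$. The smoothing Newton method of Chen, Nashed, and Qi [2, (3.6)] is

$$u_{k+1}=u_k-J(u_k,\epsilon_k)^{-1}F(u_k). \tag{1.2}$$

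Each step solves one linear problem,

$$-\Delta u_{k+1}=P(u_k)+P_{\epsilon_k}'(u_k)(u_{k+1}-u_k),\qquad u_{k+1}=\phi\ \text{ on }\partial\Omega. \tag{1.3}$$

The analysis in [2] rests on *slanting functions* for $F$ at $u$. These are operator-valued maps $f^o$, bounded near $u$, such that $F(v)-F(u)-f^o(v)(v-u)=o(\|v-u\|)$. One exists exactly when $F$ is Lipschitz at the point $u$ [2, Theorem 2.6]. Section 4 of [2] poses (1.1) for continuous $P$, but obtains a slanting function for $F$ only from one for $P$. This leaves a natural question. *How much regularity of $P$ does superlinear convergence actually require?*

The finite dimensional theory suggests that semismoothness [15] is close to the right assumption. Kummer [11] constructed a Lipschitz function of one variable for which Newton's method fails arbitrarily near a simple zero. The function space theories of Ulbrich [17], Hintermüller, Ito, and Kunisch [8], and Schiela [16] also start from semismoothness of the scalar function.

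Some isolated stronger singularities have been treated. Chen [1] handles a non-Lipschitz reaction term by a Lipschitz reformulation. The closest work known to us is that of Wachsmuth and Wachsmuth [18]. They differentiate the signum function, from $C^1$ into a dual Sobolev space, at functions whose gradient does not vanish on their zero set, under an additional condition at the boundary. They deduce superlinear convergence for bang-bang control.

We allow $P$ to be singular at every level, including the critical values of $u$. Critical points cannot be avoided when $\phi=0$. Take $\epsilon_k=\|F(u_k)\|$. In each case below, $F$ is Fréchet differentiable at $u$ in $W^{1,p}$ for suitable $p>d$. If the derivative is injective, then (1.2) converges locally at the stated rate.

| Function $P$ | Solution $u$ on $\overline\Omega$ | Rate |
|---|---|---|
| bounded Borel | no critical points | superlinear |
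| $s$-Hölder, $0<s\le1$ | no critical points | order $1+s$ |
| $s$-Hölder, $0<s\le1$ | only nondegenerate critical points | any order below $1+s$ |
| $s$-Hölder, $1-1/d<s\le1$ | $P(u)\ne0$ at critical points | any order below $s+1/d$ |
| Lipschitz | nonconstant | superlinear, also without smoothing |

For a scalar equation, order $1+s$ is the classical rate for a function whose *derivative* is $s$-Hölder. In the second and third rows, the method therefore behaves essentially as if $P$ had one more derivative. Our examples include the functions of Weierstrass and Cantor.

The starting point is a classical integration by parts. Where $\nabla u\neq0$, one can write $P'(u)=|\nabla u|^{-2}\nabla u\cdot\nabla P(u)$, and $G$ absorbs the spatial derivative. The work lies in passing through the critical points of $u$ and in replacing $u$ by an iterate. Coupling a smoothing scale to a Newton iteration goes back to Nash and Moser [14]. Here the scale must not be too small, whereas the finite dimensional theory [3] secures fast convergence by making it small enough.

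Section 2 proves differentiability, and section 3 proves convergence, including a Galerkin version. Section 4 gives applications and planar counterexamples.

Throughout, $d<p<\infty$ and $X=W^{1,p}_0(\Omega)$, with norm $\|h\|=\|h\|_\infty+\|\nabla h\|_p$. Thus $F$ maps $\Phi+X$ into $X$. The norm of $W^{-1,p}(\Omega)=(W_0^{1,p'}(\Omega))^*$ is $\|\cdot\|_*$. We fix a smooth even probability density $\rho$ supported in $[-1,1]$ and set $P_\epsilon(y)=\int P(y+\epsilon t)\rho(t)\,dt$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Differentiability at a solution.

The operator $G$ is an isomorphism from $W^{-1,p}$ onto $X$ [10]. A solution $u$ of (1.1) belongs to $W^{2,q}(\Omega)$ for all $q<\infty$, and to $C^2(\overline\Omega)$ if $P$ is Hölder continuous [6]. We fix a solution and write

$$w=|\nabla u|,\qquad \frac1r=\frac1p+\frac1d.$$

Then $1<r<p/2$. The embedding $W_0^{1,p'}\subset L^{r'}$ and Hölder's inequality give

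$$\|a+\operatorname{div}b\|_*\le C(\|a\|_r+\|b\|_p),\qquad \|hT\|_*\le C\|h\|\,\|T\|_* \tag{2.1}$$

for $h\in X$ and $T\in W^{-1,p}$.

We use three facts about superposition [12, 13]. Let $S:R\to R$ be Lipschitz, and let $Q$ be a bounded Borel function equal to $S'$ almost everywhere.

(S1) If $v\in W^{1,p}$ and $N\subset R$ is a null set, then $\nabla v=0$ a.e. on $v^{-1}(N)$.

(S2) If $v\in W^{1,p}$, then $S(v)\in W^{1,p}$ and $\nabla S(v)=Q(v)\nabla v$.

(S3) The map $v\mapsto S(v)$ is continuous on $W^{1,p}$.

**DEFINITION 2.1.** *The solution $u$ is* admissible *if $w>0$ a.e. and there is a nonnegative $m\in L^{p/2}(\Omega)$ such that, for a.e. $x$,*

$$|P(u(x)+t)-P(u(x))|\le m(x)\big(|t|+w(x)^2\big)\qquad\text{for all }t\in R. \tag{2.2}$$

*It is* $\beta$-admissible *if $P$ is $s$-Hölder, $0<\beta\le s\le1$, and*

$$\mu:=w^{-(1-s+\beta)}\in L^p(\Omega). \tag{2.3}$$

*Remarks.*

(1) Without the term $w^2$, (2.2) would say that $P$ is Lipschitz at the point $u(x)$, that is, slantly differentiable there. With this term, difference quotients are constrained only at scales above $w(x)^2$.

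(2) A $\beta$-admissible solution is admissible with $m=Cw^{2s-2}$. Indeed, $|t|^s\le w^{2s-2}(|t|+w^2)$, and $w$ is bounded.

**PROPOSITION 2.2.** *Let $Z=\{x\in\overline\Omega:\nabla u(x)=0\}$.*

(a) *If $Z$ is empty, then $u$ is admissible for every $p>d$. If in addition $P$ is $s$-Hölder, then $u$ is $s$-admissible.*

(b) *If $P$ is $s$-Hölder and $D^2u$ is nonsingular on $Z$, then $u$ is $\beta$-admissible whenever $0<\beta<s$ and $d<p<d/(1-s+\beta)$.*

(c) *If $P$ is $s$-Hölder and $P(u)\ne0$ on $Z$, then $u$ is $\beta$-admissible whenever $0<\beta<s-1+1/d$ and $d<p<1/(1-s+\beta)$.*

(d) *If $P$ is Lipschitz and $u$ is nonconstant, then $u$ is admissible for every $p>d$.*

*Proof.* (a) Take $m=2\sup|P|/\min w^2$. The function $\mu$ is bounded.

(b) The set $Z$ is finite and, if it is nonempty, $w\ge c\operatorname{dist}(\cdot,Z)$. Hence $w^{-\gamma}$ is integrable for $0<\gamma<d$.

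(c) Extend $u$ to a $C^2$ function near $\overline\Omega$. Since $\Delta u\neq0$ on $Z$, each point of $Z$ is the center of a cube on which $|\partial_i^2u|\ge c$ for some $i$. Integrating first in $x_i$ shows that $|\partial_iu|^{-\gamma}$ is integrable on this cube for $0<\gamma<1$. By compactness, $w^{-\gamma}\in L^1(\Omega)$. (Compare the summability estimates in [4].)

(d) A constant $m$ satisfies (2.2), so it remains to show that $w>0$ a.e. By (S2), each $z=\partial_iu$ solves $-\Delta z=Q(u)z$, where $Q$ is a bounded Borel version of $P'$. An $H^1$ solution of a Schrödinger equation with bounded potential on a connected domain vanishes identically if it vanishes on a set of positive measure ([5, 9]; for $d=2$ add a dummy variable). Thus $|Z|>0$ would make $u$ constant. ∎

For admissibility alone, the Hölder condition in (b) and (c) is needed only on a neighborhood of $u(Z)$. Indeed, $u$ is then $C^2$ near $Z$, and $m=Cw^{2s-2}$ still satisfies (2.2) because $P$ is bounded. Elsewhere $P$ may be any bounded Borel function.

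For $0<\epsilon\le1$ set

$$\sigma=\max(\epsilon,w^2),\qquad \xi=\nabla u/\sigma.$$

These functions lie in $W^{1,q}$ for all $q<\infty$. We have $\xi\cdot\nabla u=1$ on $\{w^2\ge\epsilon\}$, and

$$|\xi|\le\sigma^{-1/2},\qquad |\operatorname{div}\xi|\le C|D^2u|/\sigma,\qquad |\xi\cdot\nabla\sigma|\le C|D^2u|. \tag{2.4}$$

The first lemma gives a meaning to $P'(u)$.

**LEMMA 2.3.** *If $u$ is admissible, then $V=\lim_{\epsilon\downarrow0}P_\epsilon'(u)$ exists in $W^{-1,p}$, and*

$$\|V\|_*\le C\big(\|m\|_{p/2}+\|m\|_{p/2}^{1/2}\big), \tag{2.5}$$

*where $C$ depends only on $\Omega,\phi,p,\rho$, and a bound for $|P|$. If $u$ is $\beta$-admissible, then $\|P_\epsilon'(u)-V\|_*=O(\epsilon^\beta)$.*

*Proof.* Write $\dot P_\tau=\partial P_\tau/\partial\tau$. The kernels defining $P_\tau'$ and $\dot P_\tau$ have integral zero, are supported in $[-\tau,\tau]$, and are bounded by $C\tau^{-2}$. Hence (2.2) gives

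$$|P_\tau'(u)|+|\dot P_\tau(u)|\le Cm\qquad\text{when }\tau\ge w^2. \tag{2.6}$$

We compare mollification at scale $\epsilon$ with mollification at the variable scale $\sigma(x)$. Define

$$D_\epsilon=P_\epsilon(u)-P_\sigma(u),\qquad b_\epsilon=D_\epsilon\xi,\qquad a_\epsilon=P_\epsilon'(u)-\operatorname{div}b_\epsilon.$$

The Sobolev function $D_\epsilon$ vanishes on $\{w^2\le\epsilon\}$, so $a_\epsilon=P'_\epsilon(u)$ a.e. there. On $\{w^2>\epsilon\}$, the chain rule gives

$$a_\epsilon=P'_\sigma(u)+\dot P_\sigma(u)\,\xi\cdot\nabla\sigma-D_\epsilon\operatorname{div}\xi. \tag{2.7}$$

By (2.2) and the boundedness of $P$,

$$|D_\epsilon|\le C\min(1,m\sigma)\le C(m\sigma)^{1/2}.$$

Together with (2.4) and (2.6), this yields

$$|a_\epsilon|\le Cm(1+|D^2u|)\in L^r,\qquad |b_\epsilon|\le Cm^{1/2}\in L^p. \tag{2.8}$$

Since $w>0$ a.e., (S1) shows that $u(x)$ is a Lebesgue point of $P$ for a.e. $x$. Thus $P_\epsilon(u)\to P(u)$ a.e. Once $\epsilon<w(x)^2$, the quantity $P_\epsilon(u(x))$ is the only part of $b_\epsilon(x)$ and of (2.7) that depends on $\epsilon$. Consequently $a_\epsilon$ and $b_\epsilon$ converge a.e. to functions $a$ and $b$. By (2.8) they converge in $L^r$ and $L^p$, respectively. Now (2.1) gives the limit $V=a+\operatorname{div}b$ and the bound (2.5).

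Suppose that $u$ is $\beta$-admissible, and take $m=Cw^{2s-2}$. On $\{w^2>\epsilon\}$,

$$|a_\epsilon-a|\le C\epsilon^sw^{-2}|D^2u|,\qquad |b_\epsilon-b|\le C\epsilon^sw^{-1}.$$

On $\{w^2\le\epsilon\}$,

$$|a_\epsilon-a|\le Cw^{2s-2}(1+|D^2u|),\qquad |b_\epsilon-b|=|b|\le Cw^{2s-1}.$$

In both regions, $|a_\epsilon-a|\le C\epsilon^\beta\mu^2(1+|D^2u|)$ and $|b_\epsilon-b|\le C\epsilon^\beta\mu$. The rate follows from (2.1) and (2.3). ∎

Next we replace $u$ by a nearby function $v$. This function need not have second derivatives, and its gradient may vanish on open sets.

**LEMMA 2.4.** *Let $u$ be admissible and let $K>0$. As $\epsilon\downarrow0$,*

$$\|P_\epsilon'(v)-P_\epsilon'(u)\|_*+\epsilon^{-1}\|P(v)-P_\epsilon(v)\|_*\to0 \tag{2.9}$$

*uniformly for $v\in\Phi+X$ with $\|v-u\|\le K\epsilon$. If $u$ is $\beta$-admissible, the left side is uniformly $O(\epsilon^\beta)$.*

*Proof.* It suffices to consider a sequence of such pairs $(v,\epsilon)$ with $\epsilon\to0$. Put $e=v-u$ and

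$$E=|P(v)-P(u)|+\frac1\epsilon\int_{|t|\le(K+1)\epsilon}|P(u+t)-P(u)|\,dt.$$

By (2.2), $E\le C\min(1,m\sigma)$.

We first show that $E\to0$ in measure. If $Q$ is a bounded Borel function with primitive $S$, then (S2) and (S3) give

$$(Q(v)-Q(u))\nabla u=\nabla(S(v)-S(u))-Q(v)\nabla e\to0\quad\text{in }L^p.$$

Since $w>0$ a.e., it follows that

$$Q(v)\to Q(u)\quad\text{in measure as }\|v-u\|\to0. \tag{2.10}$$

This handles the first term of $E$. The second tends to zero wherever $u(x)$ is a Lebesgue point of $P$, hence a.e.

Let $\chi=1-\xi\cdot\nabla u$. It takes values in $[0,1]$ and vanishes on $\{w^2\ge\epsilon\}$, so $\chi/\epsilon\le1/\sigma$. For $S$ and $Q$ as above, (S2) gives

$$Q(v)=\chi Q(v)+\operatorname{div}(S(v)\xi)-S(v)\operatorname{div}\xi-Q(v)\,\xi\cdot\nabla e. \tag{2.11}$$

We claim that both $T=P_\epsilon'(v)-P_\epsilon'(u)$ and $T=(P(v)-P_\epsilon(v))/\epsilon$ have the form

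$$T=\frac\chi\epsilon B_1+\operatorname{div}(B_2\xi)-B_2\operatorname{div}\xi-B_3\,\xi\cdot\frac{\nabla e}\epsilon,\qquad |B_i|\le CE. \tag{2.12}$$

For the first choice of $T$, apply (2.11) with $S=P_\epsilon$ at $v$ and at $u$, and subtract. Then

$$B_1=\epsilon T,\qquad B_2=P_\epsilon(v)-P_\epsilon(u),\qquad B_3=\epsilon P'_\epsilon(v).$$

The bounds follow on subtracting the constant $P(u(x))$ under each convolution.

For the second choice, let $\Pi$ be a primitive of $P$, and take $S=(\Pi-\Pi_\epsilon)/\epsilon$. Then $B_1=B_3=P(v)-P_\epsilon(v)$, which is bounded by $CE$. Since $\rho$ is even,

$$B_2=S(v)=-\frac1\epsilon\int\rho(t)\int_{v}^{v+\epsilon t}\big(P(y)-P(u)\big)\,dy\,dt,$$

so $|B_2|\le E$. This proves the claim.

We have $\|\nabla e\|_p\le K\epsilon$ and $1/r=1/p+1/d$. Hence the last term of (2.12) has $L^r$ norm at most $C\|E\sigma^{-1/2}\|_d$. By (2.1) and (2.4),

$$\|T\|_*\le C\big\|(1+|D^2u|)E/\sigma\big\|_r+C\big\|E\sigma^{-1/2}\big\|_p. \tag{2.13}$$

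The two functions on the right tend to zero in measure, because $\sigma\ge w^2>0$ a.e. They are dominated by $Cm(1+|D^2u|)$ and $Cm^{1/2}$, respectively. Dominated convergence proves (2.9).

If $u$ is $\beta$-admissible, then $E\le C\epsilon^s\le C\epsilon^\beta\sigma^{s-\beta}$. Thus $E/\sigma\le C\epsilon^\beta\mu^2$ and $E\sigma^{-1/2}\le C\epsilon^\beta\mu$, and (2.13) gives the rate. ∎

**THEOREM 2.5.** *Let $u$ be admissible, and define $Ah=h-G(hV)$ for $h\in X$.*

(a) *For each $K>0$, $\|J(v,\epsilon)-A\|\to0$ as $\epsilon\downarrow0$, uniformly for $\|v-u\|\le K\epsilon$.*

(b) *$F$ is Fréchet differentiable at $u$, with $F'(u)=A$.*

(c) *$I-A$ is compact.*

*If $u$ is $\beta$-admissible, the error in* (a) *is $O(\epsilon^\beta)$, and $\|F(u+e)-Ae\|=O(\|e\|^{1+\beta})$.*

*Proof.* Part (a) follows from (2.1) and Lemmas 2.3 and 2.4. For (b), take $v=u+e$ and $\epsilon=\|e\|$. Then

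$$P(v)-P(u)-eV=(P-P_\epsilon)(v)-(P-P_\epsilon)(u)+e\int_0^1\big(P_\epsilon'(u+te)-V\big)\,dt.$$

By the two lemmas, each term on the right is $o(\epsilon)$ in $W^{-1,p}$, and is $O(\epsilon^{1+\beta})$ in the $\beta$-admissible case. Applying $-G$ gives the assertion.

Finally, $I-J(u,\epsilon)$ is compact because $X$ embeds compactly in $C(\overline\Omega)$. Its norm limit $I-A$ is therefore compact. ∎

## 3. Superlinear convergence.

**DEFINITION 3.1.** *An admissible solution $u$ is* regular *if $F'(u)$ is injective.*

By Theorem 2.5(c), $F'(u)$ then has a bounded inverse. For smooth $P$, this is the usual nondegeneracy assumption for Newton's method.

**PROPOSITION 3.2.** *An admissible solution is regular in either of the following cases.*

(a) *$P(t)-\lambda t$ is nonincreasing for some $\lambda$ below the first Dirichlet eigenvalue of $-\Delta$.*

(b) *$\|m\|_{p/2}$ is smaller than a constant depending only on $\Omega,\phi,p,\rho$, and a bound for $|P|$.*

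*Proof.* In case (a), $P_\epsilon'\le\lambda$. If $Ah=0$, then testing $-\Delta h=hV$ with $h$ gives

$$\int|\nabla h|^2=\lim_{\epsilon\downarrow0}\int P_\epsilon'(u)h^2\le\lambda\int h^2,$$

so $h=0$. In case (b), (2.1) and (2.5) give $\|I-A\|<1$. ∎

By a *modulus* we mean a nonnegative nondecreasing function $\nu$ with $\nu(t)\to0$ as $t\downarrow0$.

**THEOREM 3.3.** *Let $u$ be a regular solution, and let $0<c_1\le c_2$. There are $\delta>0$ and a modulus $\nu$ with the following property. If $v\in\Phi+X$ and $0<\|v-u\|<\delta$, then $F(v)\ne0$. For every*

$$\epsilon\in\big[c_1\|F(v)\|,\ c_2\|F(v)\|\big],$$

*the operator $J(v,\epsilon)$ is invertible, and $v_+=v-J(v,\epsilon)^{-1}F(v)$ satisfies*

$$\|v_+-u\|\le\nu(\|v-u\|)\,\|v-u\|. \tag{3.1}$$

*With these parameters, method* (1.2) *started within distance $\delta$ of $u$ either terminates at $u$ or converges to it Q-superlinearly. If $u$ is $\beta$-admissible, one can take $\nu(t)=Ct^\beta$, so the Q-order is at least $1+\beta$.*

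*Proof.* Put $e=v-u$. By Theorem 2.5(b) and the invertibility of $A$, we have $c\|e\|\le\|F(v)\|\le C\|e\|$ for small $e$. Thus $\epsilon$ is comparable to $\|e\|$, and Theorem 2.5(a) applies with a fixed $K$. In particular, $J=J(v,\epsilon)$ has a uniformly bounded inverse for small $e$. Now

$$v_+-u=J^{-1}\big[(J-A)e-(F(v)-Ae)\big]. \tag{3.2}$$

Theorem 2.5 gives (3.1) and the rate. Decrease $\delta$ until $\nu(\delta)\le1/2$, and iterate. ∎

In the terminology of [2], the proof shows that $f^o(v)=J(v,\|F(v)\|)$, with $f^o(u)=A$, is a slanting function at $u$ with uniformly bounded inverses. For $v\ne u$ it is computed without knowledge of $u$, unlike the Hahn–Banach slanting function of [2, Theorem 2.6].

For Lipschitz $P$, the smoothing can be omitted, and semismoothness is still unnecessary.

**THEOREM 3.4.** *Let $P$ be Lipschitz, let $P^o$ be a bounded Borel function equal to $P'$ a.e., and let $u$ be a nonconstant solution. Suppose that $-\Delta h=P^o(u)h$ has no nonzero solution in $X$. Then* (1.3)*, with $P^o$ in place of $P'_{\epsilon_k}$, converges locally and Q-superlinearly to $u$. If $w^{-\beta}\in L^p$ for some $0<\beta\le1$, the Q-order is at least $1+\beta$.*

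*Proof.* By Proposition 2.2(d), $u$ is admissible. Since $P_\epsilon'(u)\to P^o(u)$ boundedly a.e., we have $V=P^o(u)$, and $u$ is regular. By (2.10), $P^o(v)\to P^o(u)$ in $L^r$ as $v\to u$. Hence the Newton operators converge to $A$ in norm, and (3.2) applies.

For the rate, set $\epsilon=\|v-u\|$ and apply (2.11) with $S=P$ at $v$ and at $u$. Subtraction represents $T=P^o(v)-P^o(u)$ as in (2.12), with $|B_i|\le C\epsilon$. Thus (2.13) holds with $\epsilon$ in place of $E$, and it gives $\|T\|_*\le C\epsilon^\beta$. ∎

The convergence persists under Galerkin discretization with exact integration. Quadrature errors and finite difference schemes are not covered here.

Let $X_n\subset X$ be finite dimensional spaces whose Ritz projections $R_n$ converge strongly to $I$ on $X$. Let $\tau_n\to0$ be positive numbers with $\tau_n\ge\|(I-R_n)(u-\Phi)\|$. For $v\in\Phi+X_n$, define $v_+\in\Phi+X_n$ by

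$$R_nJ(v,\epsilon)(v_+-v)=-R_nF(v),\qquad \epsilon=\|R_nF(v)\|+\tau_n. \tag{3.3}$$

**THEOREM 3.5.** *Let $u$ be regular. There are $\delta,C>0$ and a modulus $\nu$, all independent of $n$, such that for large $n$ and $\|v-u\|<\delta$, the step* (3.3) *is well defined and*

$$\|v_+-u\|\le\nu(\|v-u\|)\,\|v-u\|+C\tau_n.$$

*If $u$ is $\beta$-admissible, one can take $\nu(t)=Ct^\beta$, and the error is $O(\tau_n)$ after $O(\log\log(1/\tau_n))$ steps.*

*Proof.* The projections $R_n$ are uniformly bounded. Put $A_n=I-R_n(I-A)$ and $J_n=I-R_n(I-J(v,\epsilon))$. Compactness of $I-A$ gives $\|A_n-A\|\to0$. For $e=v-u$ we have $\|(I-R_n)e\|\le\tau_n$, and hence

$$\|R_nF(v)-A_ne\|\le C\|F(v)-Ae\|+\tau_n.$$

It follows that $\epsilon$ is comparable to $\|e\|+\tau_n$ for small $e$ and large $n$. By Theorem 2.5(a), $J_n$ then has a uniformly bounded inverse. It maps $X_n$ into itself and agrees there with $R_nJ(v,\epsilon)$. Thus (3.3) is uniquely solvable, and

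$$v_+-u=J_n^{-1}\big[(J_n-A_n)e-(R_nF(v)-A_ne)\big].$$

The norm of the right side is at most $\nu_0(\|e\|+\tau_n)\|e\|+C\tau_n$ for a modulus $\nu_0$, which is $Ct^\beta$ in the $\beta$-admissible case. Considering $\|e\|\ge\tau_n$ and $\|e\|<\tau_n$ separately gives the estimate with $\nu(t)=\nu_0(2t)$. For small $\delta$, the step count follows by iterating $\|v_+-u\|\le2C\max(\|e\|^{1+\beta},\tau_n)$. ∎

## 4. Applications and counterexamples.

We first verify all the hypotheses for two classes of problems. In this section, solutions that are not given explicitly exist by Schauder's fixed point theorem.

*Example* 4.1. Let $d=2$, and let $P$ be positive, nonincreasing, and $s$-Hölder with $s>1/2$. On any of our domains, and for any smooth $\phi$, Propositions 2.2(c) and 3.2(a) apply. Hence every order below $s+1/2$ is obtained for suitable $p$.

One may take $P=2-\mathcal C$, where $\mathcal C$ is the Cantor function extended by constants and $s=\log2/\log3$. Here $P'=0$ a.e., so using the pointwise derivative would reduce Newton's method to Picard iteration.

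*Example* 4.2. For $0<s<1$, the Weierstrass function

$$W_s(t)=\sum_{j\ge1}2^{-js}\sin(2^jt)$$

is $s$-Hölder and nowhere differentiable [7]. Let $\Omega$ be the unit ball, $\phi=0$, and $P=1+\lambda W_s$. Fix $0<\beta<s$ and $d<p<d/(1-s+\beta)$.

For small $|\lambda|$ we have $P\ge1/2$. There is a radial solution, and integrating the equation gives $w\ge|x|/(2d)$. Thus $u$ is $\beta$-admissible, with $m=C|\lambda||x|^{2s-2}$. For small $|\lambda|$ it is regular by Proposition 3.2(b), and the method converges locally with order $1+\beta$.

We next show that the exponents in Proposition 2.2(b) and (c) cannot be improved in the plane, apart from the endpoint orders.

Let $\Omega$ be the unit disk or the annulus $\{1<|x|<2\}$. Let $u$ solve $-\Delta u=1$ with $\phi=0$, and put $M=\max u$. Then $u$ solves (1.1) for

$$P(t)=1+\omega(\max(t-M,0)),$$

where $\omega$ is any bounded continuous nondecreasing function with $\omega(0)=0$. The critical set is a nondegenerate maximum on the disk, and a circle of maxima on the annulus. For small $t>0$,

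$$|\{u>M-t\}|\ge ct^\kappa,\qquad \kappa=1\ \text{ on the disk},\quad \kappa=\tfrac12\ \text{ on the annulus}. \tag{4.1}$$

**PROPOSITION 4.3.** *In this setting, let $p>2$.*

(a) *Let $\omega(t)=\min(t,1)^s$, $0<s\le1$. For every small $t>0$ there is $v$ with $\|v-u\|=t$ such that any solution $v_+$ of the step* (1.3) *from $v$, with $\epsilon=\|F(v)\|$, satisfies*

$$\|v_+-u\|\ge ct^{\max(1,s+\kappa)}.$$

(b) *$F$ has no slanting function at $u$ on the annulus if $\omega(t)=\min(t,1)^s$ with $0<s<1/2$. It has none on the disk if $\omega(t)=(\log(1/t))^{-1/2}$ for small $t>0$.*

*Proof.* Choose $\theta\in(0,1)$ with $\int_\theta^1\rho>0$. Choose a nonnegative $h\in C_c^\infty(\Omega)$ with $\|h\|=1$ that equals a constant $c_0\in(0,\theta/2]$ near $\{u=M\}$.

(a) Let $v=u-th$. Then $P(v)=1$, so $F(v)=-th$ and $\epsilon=t$. The new error $z=v_+-u$ satisfies

$$-\Delta z=P_t'(v)(z+th).$$

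We may assume that $\|z\|\le c_0t/2$. The function $P_t'(v)$ is nonnegative and vanishes outside $\{u>M-t\}$. On that set, $h=c_0$ and $z+th\ge c_0t/2$. On the subset $\{u>M-\theta t/2\}$ we have $M-\theta t\le v\le M$, so

$$P_t'(v)\ge st^{s-1}\int_\theta^1\rho.$$

Testing the equation with $h$ and using (4.1) gives $\|z\|\ge ct^{s+\kappa}$.

(b) We have $F(u+th)=th-Gg_t$, where $g_t\ge0$ everywhere and $g_t\ge\omega(c_0t/2)$ on $\{u>M-c_0t/2\}$. On the annulus, testing with $h$ gives $\|Gg_t\|\ge ct^{s+1/2}$. On the disk,

$$(Gg_t)(0)=\frac1{2\pi}\int_\Omega g_t(x)\log\frac1{|x|}\,dx\ge ct\sqrt{\log(1/t)}.$$

In both cases $\|F(u+th)\|/t\to\infty$. Now apply [2, Theorem 2.6]. ∎

In part (a), $\|P_\epsilon'(u)\|_1=O(\epsilon^{s-1+\kappa})$. When $s+\kappa>1$ and $p$ is as in Proposition 2.2, it follows that $V=0$, so $u$ is regular. Thus the order in the one-step estimate (3.1) cannot in general exceed $1+s$ at nondegenerate critical points, or $s+1/2$ at a circle of maxima. On the annulus, (3.1) fails for every modulus when $s\le1/2$. Part (b) shows that continuity of $P$ alone does not give differentiability of $F$, even at a nondegenerate maximum.

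Finally, we show that the lower bound on the smoothing parameter is necessary.

**THEOREM 4.4.** *Let $\Omega=\{1<|x|<2\}\subset R^2$, let $\phi=\log_2|x|$, and let $p>2$. Let $g:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $g(t)=o(t)$ as $t\downarrow0$. There are a bounded continuous $P$ and a regular solution $u$ without critical points such that every neighborhood of $u$ contains a point $v$ with $F(v)\ne0$ at which*

$$J\big(v,\,g(\|F(v)\|)\big)$$

*is singular. If $g(t)=o(t^{1/(1-s)})$ with $0<s<1$, one can take $P=\lambda W_s$ with $\lambda>0$ small.*

*Proof.* Choose summable $\alpha_j>0$ and frequencies $N_j\ge1$ with $N_{j+1}\ge2N_j$ such that

$$\eta_j:=\frac1{\alpha_jN_j}\to0,\qquad N_j\,g(C\eta_j)\to0\quad\text{for every }C>0. \tag{4.2}$$

In general, take $\alpha_j=2^{-j}$ and then $N_j$ so large that $\eta_j\le1/j$ and $N_jg(j\eta_j)\le1/j$. Under the stronger assumption on $g$, take $\alpha_j=2^{-js}$ and $N_j=2^j$. Set

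$$P(y)=\lambda\sum_j\alpha_j\sin(N_jy).$$

For small $\lambda>0$, a solution $u$ is $C^1$-close to $\Phi=\log_2|x|$, so it has no critical points. Condition (2.2) holds with $m=C\lambda$. Thus $u$ is regular, and $\|V\|_*$ is small by (2.5).

For $T\in W^{-1,p}$ and $h\in H_0^1$, put $q_T(h)=\|\nabla h\|_2^2-\langle T,h^2\rangle$. Since $p>2=d$, Sobolev's inequality gives

$$|\langle T,h^2\rangle|\le C\|T\|_*\|\nabla h\|_2^2. \tag{4.3}$$

Fix $\lambda$ so small that $q_V(h)\ge\frac12\|\nabla h\|_2^2$. Then fix a nonnegative $\zeta\in C_c^\infty(0,1)$ so large that $q_{V+\zeta(u)}$ takes a negative value. We shall obtain both $V$ and $V+\zeta(u)$ as limits of the potentials in the Newton equation.

For $\gamma\in C_c^\infty(0,1)$ with $\|\gamma'\|_\infty\le1/2$, define $v=v_\gamma$ by $v+\gamma(v)=u$. Then $v_\gamma\in\Phi+X$ depends continuously on $\gamma$ in the $C^1$ norm, and $\|v_\gamma-u\|\le C\|\gamma'\|_\infty$. If $\gamma\ne0$, then $v_\gamma\ne u$. Hence, for small nonzero $\gamma$,

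$$0<\|F(v_\gamma)\|\le C\|\gamma'\|_\infty.$$

For such $\gamma$, put $\epsilon=g(\|F(v_\gamma)\|)$ and $T_\gamma=P_\epsilon'(v_\gamma)$.

Let $\xi_0=\nabla u/w^2$. Since $\nabla u=(1+\gamma'(v))\nabla v$, we have

$$T_\gamma=\xi_0\cdot\nabla\big[P_\epsilon(v)+H(v)\big],\qquad H(y)=\int_0^y\gamma'(t)P_\epsilon'(t)\,dt. \tag{4.4}$$

The operator $z\mapsto\xi_0\cdot\nabla z=\operatorname{div}(z\xi_0)-z\operatorname{div}\xi_0$ is bounded from $C(\overline\Omega)$ to $W^{-1,p}$, and $V=\xi_0\cdot\nabla P(u)$. Moreover, $P_\epsilon(v)\to P(u)$ uniformly as $\|\gamma'\|_\infty\to0$. Therefore, if $H$ also converges uniformly to a smooth function $H_0$, then $T_\gamma\to V+H_0'(u)$ in $W^{-1,p}$.

Consider the two sequences

$$\gamma_j^0=\eta_j\zeta,\qquad \gamma_j^1(y)=\frac{2\eta_j}{\lambda N_j}\zeta(y)\sin(N_jy).$$

Both have derivatives of size $O(\eta_j)$. For $\gamma_j^0$, integration by parts gives $H=O(\eta_j)$, so $T_{\gamma_j^0}\to V$.

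For $\gamma_j^1$, use the uniformly convergent series

$$P_\epsilon'(y)=\lambda\sum_i\alpha_iN_i\,\hat\rho(\epsilon N_i)\cos(N_iy),\qquad \hat\rho(k)=\int\rho(t)\cos(kt)\,dt.$$

We have $|\hat\rho|\le1$, and $|N_i-N_j|\ge N_i/2$ for $i\ne j$. Integration by parts therefore gives, uniformly in $i,j,y$,

$$\int_0^y\Big(\zeta(t)\cos(N_jt)+\frac{\zeta'(t)}{N_j}\sin(N_jt)\Big)\cos(N_it)\,dt=\frac{\delta_{ij}}2\int_0^y\zeta+O(N_i^{-1}).$$

Summing over $i$, we obtain

$$H(y)=\hat\rho(\epsilon N_j)\int_0^y\zeta+O(\eta_j).$$

By (4.2), $\epsilon N_j\to0$. Hence $T_{\gamma_j^1}\to V+\zeta(u)$.

By (4.3), for large $j$ the first Dirichlet eigenvalue of $-\Delta-T_\gamma$ is positive at $\gamma_j^0$ and negative at $\gamma_j^1$. These two functions are linearly independent, so the segment joining them avoids zero. Along this segment $T_\gamma$ varies continuously in $C(\overline\Omega)$, and the eigenvalue vanishes at some $\gamma$. The corresponding eigenfunction belongs to $X$ and lies in the kernel of $J(v_\gamma,\epsilon)$. Since $\|v_\gamma-u\|=O(\eta_j)$, the proof is complete. ∎

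For instance, take $P=\lambda W_s$ with $s<1/2$ in Theorem 4.4. With $\epsilon_k=\|F(u_k)\|$, the method converges locally with order $1+s$. With $\epsilon_k=\|F(u_k)\|^2$, its first step is undefined at some starting points arbitrarily close to the same solution.
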